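# Sample Allocation for Nonparametric Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The division of a survey budget among $n$ small areas is studied when the mean and the between area variance are unknown smooth functions of $d$ evenly spread covariates. Random effects and sampling errors are normal, sampling effort is divisible, and the budget is proportional to $n$. Regret is the total mean squared error in excess of that of an oracle who knows both functions. Its minimax order over all sequential surveys is determined, and is attained by local polynomial fits in a survey with two waves. Let $\rho$ be the smaller of the two known Hölder exponents. The order is $n^{d/(2\rho+d)}$ when the oracle's effort is bounded away from zero in every area, and $n^{(2\rho+d)/(4\rho+d)}$ without this restriction. The whole transition between these rates is obtained. For one equally spaced covariate, a periodic Sobolev mean and a smoother variance function, the exact constant is found, with an explicit rule for sampling the areas that the oracle ignores.

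Keywords: Sequential design, Variance function, Minimax regret.

## 1 Introduction

An "allocation" is the division of a survey's sample among the areas to be estimated. Area level models take it as given, through the sampling variances (Fay and Herriot, 1979). Mukhopadhyay and Maiti (2006) let both the mean $m(x)$ and the between area variance $v(x)$ be smooth functions of covariates, and use an estimate of $v$ to weight a composite estimator. Their variance function also says where sampling is worthwhile. If $m$ is known and $v$ is constant, equal allocation is best. If $v$ varies, the best allocation depends on $v$ and may omit a whole region of the covariate space. It then yields no data on $m$ or $v$ in that region. We ask how much accuracy a survey must lose because it has to learn where to sample.

Existing allocations for small areas treat the variance parameters as given (Longford, 2006; Choudhry et al., 2012; Molefe and Clark, 2015). For given sampling variances, empirical Bayes regret has the order of a regression risk, exactly or up to logarithms (Ignatiadis and Wager, 2019; Chen, 2022). The closest sequential results concern other targets. Antos et al. (2010) learn an allocation among a fixed number of heavily sampled populations. Efromovich (2007) obtains sharp constants for estimating a heteroscedastic regression curve. Gaucher (2020) selects units with a large, smoothly varying mean reward. Here each area has its own random effect and, on average, a bounded sample. We know of no earlier regret bounds for this allocation problem.

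Section 2 sets out the model, the oracle and a survey with two waves. Section 3 gives an exact formula for the regret and finds its minimax order over Hölder classes. Without a lower bound on the oracle's effort, this order exceeds $\sqrt n$ for every finite smoothness. Section 4 finds the exact constant in a one dimensional Sobolev setting. Section 5 is a summary, and the proofs are in the Appendix.

## 2 Framework for Sample Allocation

The areas have known covariates $x_1,\dots,x_n\in[0,1]^d$ and means

$$\theta_i=m(x_i)+u_i,\qquad u_i\overset{ind}{\sim}N(0,v(x_i)).$$

Write $m_i=m(x_i)$, $v_i=v(x_i)$ and $r_i=1/v_i$. For a real number $z$, let $z^+$ and $z^-$ be its positive and negative parts.

A survey has any finite number of waves, which may depend on $n$. In wave $j$, area $i$ receives effort $t_{ij}\ge0$, chosen from all earlier data and possibly at random. If $t_{ij}>0$, it returns $y_{ij}=\theta_i+e_{ij}$. Given the past and the $\theta_i$, the errors $e_{ij}$ are independent $N(0,1/t_{ij})$. Thus effort is sample size in units of a known common unit variance. The total efforts $t_i=\sum_jt_{ij}$ must satisfy $\sum_it_i\le nB$, where $B>0$ is fixed. The direct estimator is $y_i=\sum_jt_{ij}y_{ij}/t_i$, and we put $D_i=1/t_i$. A *procedure* is a survey together with predictors $\hat\theta_i$.

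Define $\lambda$, $g_i$ and $t_i^*$ by

$$\sum_i(\lambda-r_i)^+=nB,\qquad g_i=\lambda-r_i,\qquad t_i^*=g_i^+. \tag{1}$$

The oracle uses the efforts $t_i^*$, a classical form of Bayes allocation (compare Ericson, 1965). The regret of a procedure is

$$R(m,v)=\sum_iE(\hat\theta_i-\theta_i)^2-\sum_i\frac1{r_i+t_i^*}.$$

Let $\mathcal H(\alpha,L)$ be the usual Hölder ball. With $k$ the largest integer strictly below $\alpha$, its members have derivatives of orders $0,\dots,k$ bounded by $L$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $L$. We assume the following.

(A1) Every cube in $[0,1]^d$ of side $h$ with $nh^d\ge(\log n)^2$ contains between $nh^d/L_0$ and $L_0nh^d$ of the $x_i$.

(A2) $m\in\mathcal H(\alpha,L)$, $v\in\mathcal H(\beta,L)$ and $v\ge1/L$, where $\alpha,\beta>0$ and $L$ are known.

Put $a=2\alpha/(2\alpha+d)$ and $b=2\beta/(2\beta+d)$. Positive constants $c,C$ depend only on the fixed parameters, and $n$ is large.

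The first wave of our survey is a pilot, specified by fractions $f_1,f_2\in(0,1]$ and efforts $s_1,s_2\in(0,B/8]$. Its effective sizes are

$$n_1=nf_1s_1,\qquad n_2=nf_2s_2^2 .$$

Let $h_1$ and $h_2$ be the largest powers of $1/2$ not exceeding $n_1^{-1/(2\alpha+d)}$ and $n_2^{-1/(2\beta+d)}$. For $k=1,2$, cut $[0,1]^d$ into windows of side $h_k$, and cut each window into $J^d$ subcubes, where $J$ is a large fixed power of two. Choose $N_k=\lfloor nf_kh_k^d/(2L_0J^d)\rfloor$ areas from each subcube to form a set $A_k$. This takes at most half of each subcube, so $A_1$ and $A_2$ can be made disjoint by treating the finer partition first. Each area in $A_k$ receives effort $s_k$.

In each window of side $h_1$, fit a polynomial of degree $\lceil\alpha\rceil$ by least squares to the direct estimates from $A_1$. Truncating the fit to $[-L,L]$ gives $\hat m$. In each window of side $h_2$, fit a polynomial of degree $\lceil\beta\rceil$ to

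$$\{y_i-\hat m(x_i)\}^2-1/s_2,\qquad i\in A_2 .$$

Truncating this fit to $[1/L,L]$ gives $\hat v$. Put $\hat r_i=1/\hat v_i$.

Let $t_i^0$ be the effort already committed to area $i$. The second wave raises it to

$$t_i=\max(t_i^0,\hat\lambda-\hat r_i),\qquad\text{with }\hat\lambda\text{ chosen so that }\sum_it_i=nB. \tag{2}$$

The predictor is

$$\hat\theta_i=\hat\gamma_iy_i+(1-\hat\gamma_i)\hat m_i,\qquad\hat\gamma_i=\hat v_i/(\hat v_i+D_i), \tag{3}$$

with $\hat\gamma_i=0$ when $t_i=0$.

Remark 1. Predictor (3) is the composite estimator of Mukhopadhyay and Maiti (2006), and $\hat v$ is a split sample version of their variance estimator.

## 3 Theory for Sample Allocation

### 3.1 Exact Regret and Information

**Theorem 3.1** *Put $\kappa_i=(\lambda^{-2}-v_i^2)^+$, $\theta_i^*=(r_im_i+t_iy_i)/(r_i+t_i)$ and*

$$\ell_i(t)=\kappa_it+\frac{(t-t_i^*)^2}{(r_i+t_i^*)^2(r_i+t)}.$$

*Every procedure satisfies*

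$$R(m,v)=E\sum_i\big\{\ell_i(t_i)+(\hat\theta_i-\theta_i^*)^2\big\}+\lambda^{-2}E\Big(nB-\sum_it_i\Big). \tag{4}$$

All terms in (4) are nonnegative, so sequential sampling cannot help the oracle. The number $\kappa_i$ is the net price of effort in an area that the oracle omits.

**Proposition 3.2** *Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the data of any survey under $(m,v)$ from those under $(m',v')$, where $v$ and $v'$ take values in $[1/L,L]$. Put $\bar t_i=\min(t_i,B)$. With expectations under $(m,v)$,*

$$\mathrm{KL}\le C\sum_i(m_i-m_i')^2E\bar t_i\quad\text{if }v=v',\qquad \mathrm{KL}\le C\sum_i(r_i-r_i')^2E\bar t_i^{\,2}\quad\text{if }m=m'.$$

### 3.2 Asymptotics for the Minimax Regret

Put $\tau_m=n^{-\alpha/(3\alpha+d)}$ and $\tau_v=n^{-\beta/(4\beta+d)}$. For real $\tau$, define

$$\mu=\begin{cases}\tau,&\tau\ge\tau_m,\\ \tau_m,&|\tau|\le\tau_m,\\ (n^a|\tau|)^{-1/(1+a)},&\tau\le-\tau_m,\end{cases}\qquad\nu=\max(\tau,\tau_v),$$

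and

$$\psi(\tau)=n(n\mu)^{-a}+n(n\nu^2)^{-b}. \tag{5}$$

**Theorem 3.3** *Assume (A1), and let $L$ exceed a constant depending on $d,\alpha,\beta,B,L_0$. Let $\mathcal F(\tau)$ be the set of $(m,v)$ satisfying (A2) and*

*(A3) $g_i\ge\tau$ for all $i$.*

*Uniformly in $\tau\in[-L,B/2]$,*

$$c\,\psi(\tau)\le\inf\sup_{\mathcal F(\tau)}R(m,v)\le C\,\psi(\tau),$$

*where the infimum is over all procedures. The upper bound is attained by the two wave procedure (2)–(3), with a pilot depending on $\tau$. Every procedure with one wave has maximum regret at least $cn$.*

For $\tau>0$, (A3) says that the oracle gives every area effort at least $\tau$. For $\tau=-L$, it is no restriction. The two terms of (5) have the following orders.

| $\tau$ | Mean term | Variance term |
|---|---|---|
| positive constant | $n^{d/(2\alpha+d)}$ | $n^{d/(2\beta+d)}$ |
| $0$ | $n^{(\alpha+d)/(3\alpha+d)}$ | $n^{(2\beta+d)/(4\beta+d)}$ |
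| negative constant | $n^{(2\alpha+d)/(4\alpha+d)}$ | $n^{(2\beta+d)/(4\beta+d)}$ |

For $d=1$ and $\alpha=\beta=2$, the regret rises from $n^{1/5}$ in the first row to $n^{5/9}$ in the others.

Remark 2. In an area with $g_i=0$, a small effort $t$ costs order $t^2$. By Proposition 3.2 it buys information of order $t$ about $m$, but only $t^2$ about $v$. Thin sampling is therefore a cheap way to learn the mean but not the variance, which explains the middle row. A similar link between information and regret occurs in dynamic pricing (Broder and Rusmevichientong, 2012).

Remark 3. The proof shows that the variance term is unavoidable even when $m$ is known, and the mean term even when $v$ is known.

Knowledge of $\tau$ is worth at most a logarithmic factor.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, there is a procedure with $O(\log n)$ waves that does not depend on $\tau$ and satisfies $\sup_{\mathcal F(\tau)}R\le C\psi(\tau)(\log n)^C$ for every $\tau\in[-L,B/2]$.*

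## 4 Sharp Approximation of the Regret

Let $d=1$ and $x_i=i/n$. For an integer $\alpha\ge1$, let $\mathcal W$ be the Sobolev ball of 1-periodic functions with $\int_0^1\{m^2+(m^{(\alpha)})^2\}\le Q$. For a variance function $v$, let $\lambda_v$ solve $\int_0^1(\lambda_v-1/v)^+=B$, and put

$$\kappa(x)=\{\lambda_v^{-2}-v(x)^2\}^+,\qquad I(v)=\int_0^1\sqrt{\kappa(x)}\,dx .$$

Then $I(v)>0$ exactly when $B<\int_0^1(1/\min v-1/v)$. Define

$$\Gamma(I)=(4\alpha+1)\,Q^{1/(4\alpha+1)}\left\{\frac{I^2}{2\pi(\alpha+1)(2\alpha+1)}\right\}^{2\alpha/(4\alpha+1)} .$$

**Theorem 4.1** *Let $\beta>\alpha$, $v\in\mathcal H(\beta,L)$ and $v\ge1/L$. Every sequence of procedures, even one that uses $v$, satisfies*

$$\liminf_{n\to\infty}\,n^{-(2\alpha+1)/(4\alpha+1)}\sup_{m\in\mathcal W}R(m,v)\ge\Gamma(I(v)).$$

*The two wave procedure of Section 4.1 does not use $v$, and for every such $v$ it attains this bound as a limit.*

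### 4.1 Selection of the Bandwidth and the Efforts

Put $\epsilon_n=n^{-2\alpha/(4\alpha+1)}$ and

$$H=\int_{-1}^1(1-|z|^\alpha)^2dz=\frac{4\alpha^2}{(\alpha+1)(2\alpha+1)}.$$

For $I>0$, let $M$ minimize $2I\eta+Q(2\pi M)^{-2\alpha}$, where $\eta=(HM/n)^{1/2}$. Differentiation gives $M\asymp(n/I^2)^{1/(4\alpha+1)}$ and

$$Q(2\pi M)^{-2\alpha}=\frac{I\eta}{2\alpha},\qquad\Big(2+\frac1{2\alpha}\Big)I\eta=\Gamma(I)\,\epsilon_n. \tag{6}$$

The procedure has three steps.

1. Run the pilot with $f_1=f_2=\epsilon_n/\log n$ and $s_1=s_2=B/8$. For its mean fit, use smoothness $1/2$ and bound $2\sqrt Q$, since $\mathcal W\subset\mathcal H(1/2,2\sqrt Q)$. Let $\tilde\lambda$ solve (1) with $\hat r_i$ in place of $r_i$. Put
$$\hat\kappa_i=(\tilde\lambda^{-2}-\hat v_i^2)^++1/\log n,\qquad\hat I=n^{-1}\sum_i\hat\kappa_i^{1/2}.$$
Compute $\hat M$ and $\hat\eta$ from $\hat I$.

2. Let $t_i^0$ be the pilot effort plus $\hat\eta/\sqrt{\hat\kappa_i}$, and complete the survey by (2).

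3. Multiply the discrete Fourier coefficients of the second wave estimates $y_{12},\dots,y_{n2}$ by $w_k=\{1-(|k|/\hat M)^\alpha\}^+$, and invert the transform to obtain a new $\hat m$. Use it in (3).

An area that the oracle omits thus receives effort inversely proportional to the square root of its price. The bandwidth $1/\hat M$ has order $n^{-1/(4\alpha+1)}$ when $I(v)>0$, wider than the usual $n^{-1/(2\alpha+1)}$. The weights $w_k$, and the spectrum of the prior in the lower bound, are those of Pinsker (1980); see Golubev and Nussbaum (1990) for regression.

## 5 Summary

When the between area variance depends on covariates, the best allocation has to be learned. Under normality and (A1)–(A2), its minimax cost is given by (5). Two waves attain this order, and no number of waves improves it. In the setting of Section 4, the constant depends on the variance function and the budget only through $I(v)$. The results assume divisible effort, known smoothness, and common unit variances and costs. They do not cover allocations restricted to whole numbers of interviews.

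## Appendix: Proofs

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. From (1), $1/L\le\lambda\le L+B$. Hence $\kappa_i\asymp g_i^-$, and at least $cn$ areas have $g_i\ge B/2$.

### A.1 Proofs of Theorem 3.1 and Proposition 3.2

For any survey, the likelihood of the $\theta_i$ is proportional to $\prod_i\exp(\theta_it_iy_i-t_i\theta_i^2/2)$. Given the data, the $\theta_i$ are therefore independent $N(\theta_i^*,1/(r_i+t_i))$. Direct calculation gives

$$\ell_i(t)=\frac1{r_i+t}-\frac1{r_i+t_i^*}+\frac{t-t_i^*}{\lambda^2}.$$

Summing proves (4). It also shows that $\ell_i$ is convex, with minimum at $t_i^*$.

For the proposition, fix an area and drop its index. Let $m+U_j$ and $V_j$ be the conditional mean and variance of $\theta$ after wave $j$. Put $q_j=V_{j-1}-V_j$, which is known once the effort in wave $j$ is chosen. The total $G=\sum_jq_j=v^2t/(1+vt)$ is at most $C\bar t$.

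Given the past, the observations in wave $j$ are independent across areas, and ours is $N(m+U_{j-1},V_{j-1}^2/q_j)$. Use primes for the second model and drop the index $j-1$. Since $V'/V$ is bounded above and below, the conditional divergence is at most

$$C\{q_j(m+U-m'-U')^2/V^2+q_j^2(V-V')^2/V^4\}.$$

If $v=v'$, then $V=V'$ and the difference of means is $rV(m-m')$. The chain rule gives the first bound.

If $m=m'$, then $V'-V=VV'(r-r')$ and $U'-U=V'(r-r')U$. The area contributes at most $C(r-r')^2(S+EG^2)$, where $S=E\sum_jq_jU_{j-1}^2<\infty$. The increments of $U_j$ are conditionally $N(0,q_j)$. Expanding $U_j^4$ and $U_j^2\sum_{k\le j}q_k$ one step at a time, we find for the final value $U$ that

$$EU^4\le6S+3EG^2,\qquad S\le E(U^2G).$$

By the Cauchy–Schwarz inequality, $S^2\le(6S+3EG^2)EG^2$, so $S\le7EG^2$. This is the fourth moment case of Burkholder's argument, and it gives the second bound. ∎

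### A.2 Upper Bound in Theorem 3.3

**Lemma A.1** *Assume (A1), (A2) and $n_1,n_2\ge n^c$. For $q\ge2$ and every $i$,*

$$\|\hat m_i-m_i\|_q\le C\sqrt q\,n_1^{-a/2},\qquad\|\hat v_i-v_i\|_q\le Cq\,(n_2^{-b/2}+n_1^{-a}).$$

*Proof.* For large fixed $J$, every polynomial $P$ of the relevant degree satisfies $|P|\ge\sup|P|/2$ on some subcube of a window, the supremum being over that window. Hence the least squares fits are well defined.

The weights of the fit at $x$ have the form $P(x_l)$ for such a polynomial $P$. They reproduce polynomials, so

$$N_k\sup|P|^2/4\le\sum_lP(x_l)^2=P(x)\le\sup|P|.$$

Thus the weights have absolute sum at most $C$ and sum of squares at most $4/N_k$.

Before truncation, $\hat m_i$ is normal with bias at most $Ch_1^\alpha$ and variance at most $C/(N_1s_1)$. This gives the first bound.

Given the data from $A_1$, the responses fitted on $A_2$ are independent with means $v_l+(\hat m_l-m_l)^2$. After centering, their $L^q$ norms are at most $Cq/s_2$. Bernstein's inequality gives

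$$\|\hat v_i-v_i\|_q\le C\big\{h_2^\beta+\max_l\|\hat m_l-m_l\|_{2q}^2+q(N_2s_2^2)^{-1/2}\big\},$$

which is the second bound. ∎

**Lemma A.2** *Suppose that $0\le t_i^0\le B/4$ and $\hat r_i\in[1/L,L]$. Put $\delta_i=|\hat r_i-r_i|+(t_i^0-t_i^*)^+$. The allocation (2) satisfies*

$$|\hat\lambda-\lambda|\le Cn^{-1}\sum_i\delta_i,\qquad\sum_i\ell_i(t_i)\le\sum_i\kappa_it_i^0+C\sum_i\delta_i^2 .$$

*Proof.* Put $z=\hat\lambda-\lambda$, so that $|z|\le L+B$.

If $z\ge0$, then $t_i\ge t_i^*-\delta_i$ for all $i$, and $t_i\ge t_i^*+z-\delta_i$ when $g_i\ge B/2$. If $z<0$, then $t_i\le t_i^*+\delta_i$ for all $i$, and $t_i\le t_i^*-\min(|z|,B/4)+\delta_i$ when $g_i\ge B/2$. Since $\sum t_i=\sum t_i^*$, summation gives the first claim.

Next, $|t_i-t_i^*|\le\delta_i+|z|$. If $\kappa_i>0$, then $t_i-t_i^0\le(\delta_i+|z|-g_i^-)^+$, and so $\kappa_i(t_i-t_i^0)\le C(\delta_i+|z|)^2$. The second claim follows. ∎

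The predictor (3) satisfies

$$\hat\theta_i-\theta_i^*=\frac{\hat r_i(\hat m_i-m_i)+(\hat r_i-r_i)(m_i-\theta_i^*)}{\hat r_i+t_i}.$$

Therefore

$$|\hat\theta_i-\theta_i^*|\le|\hat m_i-m_i|+C|\hat v_i-v_i|\,|\theta_i^*-m_i|, \tag{7}$$

and $\|\theta_i^*-m_i\|_4\le\|u_i\|_4\le C$ by Jensen's inequality.

Take $(f_1,s_1)=(1,\mu/4)$. Take $(f_2,s_2)=(1,\tau/4)$ if $\tau\ge\tau_v$, and $(f_2,s_2)=(\tau_v^2,B/8)$ otherwise. Then $n_1\asymp n\mu$ and $n_2\asymp n\nu^2$. By (4), (7) and the two lemmas,

$$R\le C\psi(\tau)+C\sum_i\big[\kappa_it_i^0+\{(t_i^0-t_i^*)^+\}^2\big].$$

The set $A_1$ contributes nothing to the last sum if $\tau\ge\tau_m$. Otherwise it contributes at most $Cn(\mu\tau^-+\mu^2)\le Cn(n\mu)^{-a}$. The set $A_2$ contributes nothing if $\tau\ge\tau_v$. Otherwise it contributes at most $Cn\tau_v^2=Cn(n\nu^2)^{-b}$. ∎

### A.3 Lower Bound in Theorem 3.3

We may assume $\tau\ge-1$, because $\mathcal F(-1)\subset\mathcal F(\tau)$ and $\psi(\tau)\asymp\psi(-1)$ for $\tau\in[-L,-1]$. We use Assouad's method, with a baseline variance function that is flat on part of the cube.

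Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 where the first coordinate is at most $1/2$, and to 1 where it is at least $3/4$. Let $g_0\in[-1,3B/4]$ and $s_*=1+4^dL_0B$. By (A1) and continuity, some $s\in[0,s_*]$ satisfies $\sum_i\{g_0+s\chi(x_i)\}^+=nB$. Put

$$\lambda=s_*+B+2,\qquad r^0=\lambda-g_0-s\chi\ge2 .$$

For $v=1/r^0$, this $\lambda$ solves (1). Also $g_i\ge g_0$, with equality on $[0,1/2]^d$.

Cut $[0,1/2]^d$ into cells of side $h$. We perturb cell $k$ by an amount of order $\Delta$, with sign $\omega_k=\pm1$. Let $R_k(\omega)$ be the expected contribution of its areas to the first sum in (4), and let $\omega'$ be $\omega$ with $\omega_k$ reversed. We shall prove

$$R_k(\omega)+R_k(\omega')\ge cnh^d\Delta^2. \tag{8}$$

Averaging over $\omega$ and summing over $k$ then gives maximum regret at least $cn\Delta^2$.

Two facts are used. First, $t_i^*\le3B/4$ in all cells below, so convexity gives

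$$\ell_i(t_i)\ge\ell_i(\bar t_i)\ge c\{(\bar t_i-t_i^*)^2+\bar t_ig_i^-\}. \tag{9}$$

Second, $\int\min(dP,dP')\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Hence (8) holds if $\mathrm{KL}\le C$ and the two losses in the cell sum to at least $cnh^d\Delta^2$ for every data set.

*The mean term.* Take $g_0=\tau$, $v=1/r^0$, $\Delta=(n\mu)^{-a/2}$ and $h\asymp\Delta^{1/\alpha}$. Let $m=\Delta\sum_k\omega_k\varphi_k$, where $\varphi_k$ is a rescaled smooth bump supported in cell $k$ and equal to 1 on a subcube of side $h/2$. For large $L$, these pairs belong to $\mathcal F(\tau)$.

Suppose that the average of $E_\omega\bar t_i$ over the cell is at least $2\mu$. Since $\mu\ge\tau^+$, (9) and Jensen's inequality give

$$R_k(\omega)\ge cnh^d(\mu^2+\mu\tau^-)\ge cnh^d\Delta^2 .$$

Otherwise Proposition 3.2 gives $\mathrm{KL}\le C\Delta^2nh^d\mu\le C$. Consider an area with $\varphi_k(x_i)=1$. If $t_i\le B$, the two values of $\theta_i^*$ differ by $2\Delta r_i/(r_i+t_i)\ge c\Delta$. If $t_i>B$, then $\ell_i(t_i)\ge c$. In either case the two losses sum to at least $c\Delta^2$, and (8) follows.

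*The variance term.* Take $m=0$, $g_0=5\nu/4$, $\Delta=(n\nu^2)^{-b/2}/4$ and $h\asymp\Delta^{1/\beta}$. Since $\nu\ge\tau_v$, we have $\Delta\le\nu/4$. Let

$$1/v=r^0+\Delta\sum_k\omega_k\varphi_k .$$

Now $\varphi_k$ is a weighted difference of two disjoint rescaled bumps in cell $k$. By (A1), the weights can be chosen so that $\sum_i\varphi_k(x_i)=0$, $|\varphi_k|\le1$, and $|\varphi_k(x_i)|\ge c$ for at least $cnh^d$ areas. Then $\lambda$ is unchanged, and $t_i^*\in[\nu,3\nu/2]$ in every cell. For large $L$, these pairs belong to $\mathcal F(\tau)$.

Suppose that the average of $E_\omega\bar t_i^{\,2}$ over the cell is at least $9\nu^2$. Since $\bar t_i^{\,2}\le2(\bar t_i-t_i^*)^2+9\nu^2/2$, (9) gives $R_k(\omega)\ge cnh^d\nu^2$, which implies (8).

Otherwise Proposition 3.2 gives $\mathrm{KL}\le C\Delta^2nh^d\nu^2\le C$. The two oracle efforts differ by $2\Delta|\varphi_k(x_i)|$, so (9) again gives (8).

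*One wave.* Use the last construction with $\nu=B/2$, $h=1/2$ and $\Delta=\min(B/8,1)$. The allocation has the same law under both signs, so (9) gives maximum regret at least $cn$. ∎

### A.4 Proof of Corollary 3.4

The function $\psi$ is nonincreasing. Starting at $k=\psi(B/2)$ and doubling $k$ each time, run the pilot with $f_1=f_2=k/n$ and $s_1=s_2=B/8$. Reuse the observation of any area already visited.

At each stage, estimate $\min_ig_i$ by substituting $\hat r_i$ in (1). Subtract $\Delta_k=C_1(k^{-b/2}+k^{-a})\log n$, round down to a multiple of $1/n$, and truncate to $[-L,B/2]$. Call the result $\tau_k$. Stop when $k\ge\psi(\tau_k)$, which happens after $O(\log n)$ stages with $k=o(n)$. Then run the two wave procedure for $\tau_k$ with new observations, including the earlier efforts in $t_i^0$. Note that $t_i^0\le B/4$.

Generate in advance the observations of all $O(n)$ pilots that might be run. Apply Lemma A.1 with $q=\log n$ and Markov's inequality. Outside an event of probability $n^{-2}$, all their errors are at most $C\log n$ times the rates in that lemma. By (7), the exceptional event contributes $O(1)$ to the regret. Off this event, Lemma A.2 gives, for large $C_1$,

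$$\tau-2\Delta_k-1/n\le\tau_k\le\min_ig_i .$$

Put $\tau_0=\max(\tau_m,\tau_v)$ and $\sigma=\max(|\tau|,\tau_0)$. From (5),

$$\psi(\tau)\ge\psi(\sigma)\ge\max(\sigma^{-2/b},\sigma^{-1/a}).$$

Also $\psi(\tau-\sigma/2)\le C\psi(\tau)$. Indeed, if $|\tau|\ge\tau_0$, the argument changes by at most a factor of two, and otherwise both sides have order $n\tau_0^2$.

For a large constant $C_2$, any $k\ge\psi(\tau)(\log n)^{C_2}$ therefore gives $\tau_k\ge\tau-\sigma/2$ and $\psi(\tau_k)\le k$. So the search stops with $k\le2\psi(\tau)(\log n)^{C_2}$, having visited $O(k)$ areas. The bounds of Section A.2 now give regret at most $C\psi(\tau)(\log n)^{C_2+2}$. ∎

### A.5 Proof of Theorem 4.1

Convergence of Riemann sums gives $\lambda\to\lambda_v$ and $\max_i|\kappa_i-\kappa(x_i)|\to0$.

*Upper bound.* All bounds below are uniform over $\mathcal W$. Since $\beta>\alpha$, Lemma A.1 gives

$$\max_i\|\hat v_i-v_i\|_4^2\le C(n\epsilon_n/\log n)^{-b}=o(\epsilon_n).$$

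Lemma A.2 with $t_i^0=0$ gives $|\tilde\lambda-\lambda|\le Cn^{-1}\sum_i|\hat v_i-v_i|$. Hence $\hat I\to I(v)$ in probability. Always $(\log n)^{-1/2}\le\hat I\le C$, so $\hat\eta\le C\epsilon_n\log n$ and $c\le\hat Mn^{-1/(4\alpha+1)}\le C\log n$.

We have $\kappa_i\le\hat\kappa_i+C(|\hat v_i-v_i|+|\tilde\lambda-\lambda|)$. The pilot visits $o(n\epsilon_n)$ areas, and the squares of the added efforts $\hat\eta/\sqrt{\hat\kappa_i}$ sum to $o(n\epsilon_n)$. By Lemma A.2,

$$E\sum_i\ell_i(t_i)\le nE(\hat I\hat\eta)+o(n\epsilon_n). \tag{10}$$

The error of the final $\hat m$ has three parts, which we measure in mean square over the areas.

- The bias has root mean square at most $\sqrt Q(2\pi\hat M)^{-\alpha}+Cn^{-\alpha}$. This follows from $1-w_k\le(|k|/\hat M)^\alpha$ and Parseval's identity. The second term bounds aliasing, by the Cauchy–Schwarz inequality.
- The filtered random effects involve only frequencies up to $Cn^{1/(4\alpha+1)}\log n$. Their expected mean square is $O(\epsilon_n^2\log n)$.
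- Given the first wave and the $\theta_i$, the second wave errors are independent and centered, with variances at most $\sqrt{\hat\kappa_i}/\hat\eta$. After filtering, their expected mean square is at most $\hat I(n\hat\eta)^{-1}\sum_kw_k^2=\hat I\hat\eta\{1+o(1)\}$.

The third part is conditionally orthogonal to the others. Combining these bounds with (4), (7), (10) and then (6),

$$R\le nE\{2\hat I\hat\eta+Q(2\pi\hat M)^{-2\alpha}\}+o(n\epsilon_n)=n\epsilon_n\{\Gamma(I(v))+o(1)\}.$$

*Lower bound.* Assume $I(v)>0$. Choose a smooth function $F$ with compact support in $\{x\in(0,1):\kappa(x)>0\}$, such that $F^4<\kappa$ on its support. The integral $I'=\int F^2$ can be made arbitrarily close to $I(v)$. Fix $Q'<Q$, and define $M$, $\eta$ and $w_k$ as in Section 4.1, from $I'$ and $Q'$.

Let $\phi(x)$ be the vector of the functions $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ for $0<k<M$. Index the cosines by $k$ and the sines by $-k$. Sums over $k$ below run over $0<|k|<M$. Give $m$ the prior

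$$m(x)=F(x)\phi(x)^T\zeta,\qquad\zeta\sim N(0,\Sigma),\qquad\Sigma=\operatorname{diag}(\sigma_k^2),\qquad\sigma_k^2=\frac{w_k}{n\eta(1-w_k)} .$$

We first show that this prior concentrates on $\mathcal W$. We have $\sigma_k^2\le CM^{-\alpha-1}|k|^{-\alpha}$, so $\sum_k\sigma_k^2k^{2j}\to0$ for $0\le j<\alpha$. Since $\int_{-1}^1|z|^\alpha(1-|z|^\alpha)dz=H/(2\alpha)$, (6) gives

$$I'\sum_k\sigma_k^2(2\pi k)^{2\alpha}\to Q'.$$

By Leibniz's rule, the expected squared Sobolev norm of $m$ tends to $Q'$. This norm is a Lipschitz function of $\Sigma^{-1/2}\zeta$ with constant at most $CM^{-1/2}$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives $P(m\notin\mathcal W)\le e^{-cM}$.

Truncating the predictors to $[-n,n]$ adds $o(1)$ to their total risk on $\mathcal W$. For truncated predictors, the event $m\notin\mathcal W$ contributes $O(n^3e^{-cM/2})$ to the Bayes risk. It therefore suffices to bound the Bayes regret under this prior.

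Write $F_i=F(x_i)$ and $\phi_i=\phi(x_i)$. Whatever the survey, the posterior of $\zeta$ is normal with precision

$$\Lambda=\Sigma^{-1}+\sum_j\frac{t_j}{1+v_jt_j}F_j^2\phi_j\phi_j^T .$$

The posterior variance of $m_i$ is $T_i=F_i^2\phi_i^T\Lambda^{-1}\phi_i$, and $T_i\le F_i^2\sum_k\sigma_k^2=o(1)F_i^2$. The posterior variance of $\theta_i$ is $(r_i+t_i)^{-1}+(1+v_it_i)^{-2}T_i$. The calculation in Section A.1 shows that the Bayes regret is at least the expectation of

$$\sum_i\kappa_it_i+\sum_iT_i-o(1)\sum_iF_i^2t_i. \tag{11}$$

Here and below, the $o(1)$ terms are deterministic.

Put $P=\operatorname{diag}\{w_k/(n\eta)\}$ and $K(x)=(n\eta)^{-1}\sum_kw_ke^{2\pi\mathrm ikx}$, so that $\phi_i^TP\phi_j=K(x_i-x_j)$. The matrix inequality $\Lambda^{-1}\succeq2P-P\Lambda P$ gives

$$\sum_iT_i\ge\frac{\sum_iF_i^2}{n\eta}\sum_k(w_k+w_k^2)-\sum_jt_jF_j^2\sum_iF_i^2K(x_i-x_j)^2. \tag{12}$$

Since $\sum_k(w_k+w_k^2)\sim\{2+1/(2\alpha)\}HM$, the first term is asymptotic to $n\{2+1/(2\alpha)\}I'\eta$.

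For the second term, Parseval's identity gives $\sum_iK(x_i-x_j)^2=\sum_kw_k^2/(HM)\le1$. Summation by parts gives $|K(x)|\le C/(\delta n\eta)$ when $x$ is at distance at least $\delta$ from the integers. Those points contribute at most $C/(\delta^2M)$ to the sum. By the uniform continuity of $F$, the term subtracted in (12) is at most $\sum_jt_jF_j^2\{F_j^2+o(1)\}$.

For large $n$, we have $\kappa_j\ge F_j^4+c$ on the support of $F$. Thus $\sum_j\kappa_jt_j$ absorbs the negative terms in (11) and (12), for every allocation. The Bayes regret is at least $n\{2+1/(2\alpha)\}I'\eta\{1+o(1)\}$. Apply (6), and let $I'\to I(v)$ and $Q'\to Q$. ∎
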